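# Every Consistent Finite-Precision Estimator Is Renewable on Stationary Streams, with an Application to Unconditional Quantile Regression

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Renewable estimators replace the past of a data stream by a small summary. They are usually derived one estimator at a time, as Jiang and Yu (2024) did for unconditional quantile regression (UQR) with independent data. We determine which targets have a consistent renewable estimator when the stream is only assumed stationary. Call a full-data rule finite-precision if, at each sample size, it reads the observations through a finite partition. Every such rule with $m$ possible answers has a randomized one-pass version with $m+1$ memory states, whose updates may depend on the batch index. This version is consistent, almost surely or in probability, on every stationary stream on which the rule is. For almost sure consistency, $m$ states do not suffice in general. On $\beta$-mixing streams no randomization is needed, whatever the mixing rate. For vector-valued rules, a deterministic version exists with a number of states that grows arbitrarily slowly. Conversely, no procedure with finite memory at each step can learn more than finite-precision rules can. For logit-based UQR on stationary ergodic streams, three states recover the sign of a nonzero effect. Its size is recoverable with arbitrarily slowly growing memory if a Lipschitz constant of the outcome density is known. Without such a bound, even the full data do not suffice. The results concern consistency only, and convergence rates are not preserved.

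**KEYWORDS:** Ergodic theorem; Finite memory; Renewable estimation; Streaming datasets; Unconditional quantile regression

## 1. Introduction

Unconditional quantile regression (Firpo, Fortin, and Lemieux 2009) measures how a shift in the covariates moves a quantile of the outcome. Its standard estimator revisits the whole sample whenever the estimated quantile or the bandwidth changes. Jiang and Yu (2024) avoided this by smoothing and Taylor expansion, following the renewable approach of Luo and Song (2020). Their procedure stores a fixed list of summary statistics and can run for an unlimited number of batches. Its theory assumes independent and identically distributed (iid) data, and they point out that their stock market data violate this assumption.

This raises a general question. Which quantities that can be learned from the full data can still be learned when each batch is discarded after use, and how much must be stored? We answer it for stationary streams and procedures with finite memory at each step. No smoothness or estimating equation is required.

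Three lines of earlier work are relevant.

The first and closest studies finite memory with time-varying updates. Cover (1969) decided with four states on which side of a threshold the bias of a coin lies. Koplowitz (1975) showed that $m+1$ states are necessary and sufficient for $m$ hypotheses on a coin. Wagner (1972) estimated a mean to a prescribed accuracy. Hirschler and Cover (1975) decided with eight states whether a bias is rational, outside a null set. These results treat particular problems with iid data; see the survey of Berg, Ordentlich, and Shayevitz (2024).

The second asks which hypotheses can be decided with finitely many errors when memory is unlimited (Dembo and Peres 1994; Nobel 2006).

The third quantifies the loss of accuracy caused by limited memory in particular iid models (Braverman, Garg, and Woodruff 2020; Quan and Lin 2022; Wu, Wang, and Deng 2026).

A general result for stationary streams meets three difficulties.

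First, the classical finite-memory tests rely on summable error probabilities. The ergodic theorem has no rate (Krengel 1978), so errors on stationary streams need not be summable.

Second, a procedure with a few states cannot store a window of data. It can check whether the window equals one prescribed word. Under dependence, the stream may avoid each word at the time when it is checked.

Finally, the procedure must be fixed without knowing the strength of the dependence or how fast the full-data rule converges.

Our contributions are as follows.

(i) Every finite-precision rule with $m$ answers is reproduced with $m+1$ states. The procedure is randomized for general stationary streams and deterministic for $\beta$-mixing streams (Theorem 4.1).

(ii) Every finite-precision estimator is reproduced on all stationary streams within any unbounded memory budget. With randomization, even the batch index is unnecessary (Theorem 4.2). The finite-precision condition cannot be removed, so these results characterize the renewable targets (Theorem 4.3).

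(iii) For logit-based UQR on stationary ergodic streams, we give the exact number of states needed for the sign of a nonzero effect. We also give a positive and a negative result for its size (Theorem 5.1).

We borrow several ideas. Switching the decision after a rare pattern is due to Cover (1969), and sharing one spare state is due to Koplowitz (1975). The spacing of our windows is of the kind used for moving ergodic averages by Bellow, Jones, and Rosenblatt (1990). The new steps are Lemmas 4.1 and 4.2, which resolve the three difficulties.

Section 2 gives a motivating example, and Section 3 reviews UQR and defines full-data rules. Section 4 develops the renewable procedures. Section 5 applies them to UQR, and Section 6 discusses their limits. All proofs are in the Appendix.

## 2. Motivating Example

Jiang and Yu (2024) study how exchange rate movements affect quantiles of daily stock returns. Suppose that an analyst follows such a stream indefinitely and wants to report the correct sign of this effect from some day onward. She accepts stationarity and ergodicity, but no model for the dependence.

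A natural plan is to store a short recent window from time to time, run the full-data estimator on it, and discard it. This plan can fail even for a mean. If the $j$th window starts at time $j^2$ and has length $j$, there are ergodic binary streams whose window averages have upper limit 1 and lower limit 0 almost surely (Bellow, Jones, and Rosenblatt 1990). The plan also needs unbounded storage.

We show that a calendar, fresh random numbers and a memory with three states are enough for her task.

## 3. Standard Unconditional Quantile Regression and Full-Data Rules

Let $Y$ be an outcome with density $f_Y$ and $\tau$th quantile $q_\tau$, where $0<\tau<1$. Let $X\in\mathbb R^p$ be a covariate vector, and put $\Lambda(r)=1/(1+e^{-r})$. Firpo, Fortin, and Lemieux (2009) and Jiang and Yu (2024) use the specification

$$P(Y>q_\tau\mid X)=\Lambda(X^\top\beta_\tau).\tag{3.1}$$

The unconditional quantile partial effect is then

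$$\mathrm{UQPE}_\tau=\frac{\beta_\tau\,E\Lambda'(X^\top\beta_\tau)}{f_Y(q_\tau)}.\tag{3.2}$$

The standard estimator inserts a sample quantile, a logistic fit and a density estimate into (3.2).

Our general results use none of this structure. Let $D_1,D_2,\ldots$ be batches with values in an arbitrary measurable space. A batch may be a single record. A *full-data rule* is a sequence $\varphi_k=\varphi_k(D_1,\ldots,D_k)\in\mathbb R^d$.

The rule is *finite-precision* if, for each $k$, there is a measurable map $Q_k$ onto a finite set $\mathcal A_k$ such that $\varphi_k$ is a function of $Q_k(D_1),\ldots,Q_k(D_k)$. The size of $\mathcal A_k$ may grow arbitrarily fast.

**Remark 3.1.** Every rule on a finite alphabet is finite-precision. Continuous rules for identically distributed Euclidean data are also covered if $E\log^+|D_1|<\infty$. Indeed, almost surely the first $k$ observations lie in the cube of radius $e^k$ for all large $k$. On this cube, sufficiently fine rounding changes $\varphi_k$ by at most $1/k$.

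## 4. Streaming Datasets Analysis

A *renewable procedure* starts from a fixed state $M_0$ and computes

$$M_b=F_b(M_{b-1},D_b,U_b)\in\mathcal M_b,\qquad \hat\theta_b=G_b(M_b).\tag{4.1}$$

Each $\mathcal M_b$ is finite and each $F_b$ is measurable. The $U_b$ are iid uniform variables, independent of the data. The procedure is *deterministic* if it does not use them. As in Cover (1969), the index $b$ and the computation within an update are free. Everything carried between batches, including past random numbers, must be held in $M_b$.

A procedure *reproduces* $\varphi$ on a stream if, for every constant $\theta$:

- $\varphi_k\to\theta$ almost surely implies $\hat\theta_b\to\theta$ almost surely; and
- $\varphi_k\to\theta$ in probability implies $\hat\theta_b\to\theta$ in probability.

We write $|\cdot|$ for the maximum norm and $T$ for the shift. Thus $\varphi_k\circ T^u=\varphi_k(D_{u+1},\ldots,D_{u+k})$.

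### 4.1. Control the Errors of Late Windows

Fix a finite-precision rule $\varphi$. Our procedures work in levels $j=1,2,\ldots$, with integers satisfying

$$k_1=2,\qquad n_j\ge k_j,\qquad k_{j+1}=12n_j.\tag{4.2}$$

Here $n_j$ is a deadline for level $j$. It may be chosen arbitrarily large once $k_j$ is known.

Let $\psi_j$ be the coordinatewise lower median of $\varphi_j\circ T^u$ over $0\le u<k_j$. It is a function of the word

$$W_j=(Q_j(D_1),\ldots,Q_j(D_{\ell_j}))\in\mathcal W_j=\mathcal A_j^{\ell_j},\qquad \ell_j=k_j+j-1.$$

We write $\psi_j(z)$ for its value at the word $z$.

The next lemma allows different words to be checked at different times, provided that each word receives bounded total weight.

**Lemma 4.1.** *Let the stream be stationary, and fix $\theta$, $\varepsilon>0$ and $c<\infty$. For $0\le u\le n_j$ and $z\in\mathcal W_j$, let $\pi_j(u,z)\ge0$ be nonrandom, with $\sum_u\pi_j(u,z)\le c$ for each $z$. Put*

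$$R_j=\sum_{u,z}\pi_j(u,z)\,\mathrm I\{W_j\circ T^u=z,\ |\psi_j(z)-\theta|>\varepsilon\}.$$

*(a) We have $ER_j\le 2c\,P(|\varphi_j-\theta|>\varepsilon)$.*

*(b) If $\varphi_k\to\theta$ almost surely, then $\sum_jR_j<\infty$ almost surely.*

Part (b) holds although $\sum_jER_j$ may be infinite.

### 4.2. Decide with $m+1$ States

Suppose that $\varphi$ takes values in $\{1,\ldots,m\}$. Level $j$ consists of $m$ consecutive *sweeps*, labeled $i=1,\ldots,m$, and $n_j$ is the time at which it ends. A sweep is a list of disjoint *slots*. Each slot is an interval of $\ell_j$ batches with an assigned word $z\in\mathcal W_j$. The slot *matches* if its batches, read through $Q_j$, spell $z$.

Write $J=|\mathcal W_j|$. We use two kinds of sweep.

**Sweep A.** Put $H=j^2J$. List all $J^H$ sequences of $H$ words, one sequence after another, and assign the resulting $HJ^H$ words to consecutive slots. A slot *fires* if it matches and a coin tossed at its last batch succeeds. The success probability is $p_j=1/(HJ^{H-1})$.

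**Sweep B.** Assign each word to exactly one slot, and follow each slot by $j$ unused batches. A slot fires if it matches.

In both sweeps, the probabilities of firing given a match sum to one over the slots of each word.

The states are $1,\ldots,m$ and a spare state $*$. During an $i$-sweep, $*$ means that the current decision is $i$ and that the current slot has matched so far. If the decision is $i$ and a slot with word $z$ fires, the decision becomes $\psi_j(z)$. Other decisions are unchanged during an $i$-sweep.

For Sweep B we need a condition on the dependence. Let $\eta(g)$ be the supremum over $t$ of the total variation distance between the joint law of $(D_1,\ldots,D_t)$ and $(D_s)_{s>t+g}$ and the product of their laws. The stream is *$\beta$-mixing* if $\eta(g)\to0$. No rate is assumed.

**Lemma 4.2.** *Use Sweep A on a stationary stream, or Sweep B on a stationary $\beta$-mixing stream. For every $i$ and every $S\ge1$,*

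$$\limsup_{j\to\infty}P(\text{no slot fires in the } i\text{-sweeps of levels } j,\ldots,j+S-1)\le2^{-S}.$$

**Theorem 4.1.** *Let $\varphi$ be a finite-precision rule with values in $\{1,\ldots,m\}$, where $m\ge2$.*

*(i) One randomized procedure with $m+1$ states reproduces $\varphi$ on every stationary stream.*

*(ii) One deterministic procedure with $m+1$ states reproduces $\varphi$ on every stationary $\beta$-mixing stream.*

*(iii) The number $m+1$ cannot be lowered in general. Let the batches be iid from one of $m$ distinct laws with bounded mutual likelihood ratios. A finite-precision rule identifies the law almost surely, but no procedure with $m$ states does.*

**Remark 4.1.** Part (iii) is essentially the lower bound of Koplowitz (1975). The theorem shows that his count for coins already suffices for every finite-precision decision rule on stationary streams. If $G_b$ is not allowed to depend on $b$, one spare state per decision gives $2m$ states. Thus the eight states of Hirschler and Cover (1975) can be reduced to four, or to three with a time-varying output map.

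### 4.3. Estimate with Slowly Growing Memory

For a vector-valued rule, level $j$ waits until the memory budget can hold one word. It then records a word and replaces the estimate by the value of $\psi_j$. Lemma 4.1 permits an arbitrarily long wait.

The wait can also be generated by coin tosses. Call a procedure *clock-free* if its states are positive integers and the maps in (4.1) do not depend on $b$.

**Theorem 4.2.** *Let $\varphi$ be a finite-precision rule with values in $\mathbb R^d$. Let $w_b$ be any nondecreasing unbounded sequence of positive integers.*

*(i) One deterministic procedure with $|\mathcal M_b|\le w_b$ reproduces $\varphi$ on every stationary stream.*

*(ii) One randomized clock-free procedure reproduces $\varphi$ on every stationary stream and, almost surely, satisfies $M_b\le w_b$ for all large $b$.*

In part (ii), all persistent storage is counted, including any record of time. The budget must then be unbounded even for two iid hypotheses with bounded likelihood ratios (Hellman and Cover 1970).

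### 4.4. Characterize the Renewable Targets

Let $\mathcal P$ be any class of stationary laws, and let $\theta:\mathcal P\to\mathbb R^d$ be a target. Consistency means convergence to $\theta(P)$ under every $P\in\mathcal P$.

**Theorem 4.3.** *(i) Fix either almost sure convergence or convergence in probability. The following are equivalent.*

- *(a) Some finite-precision full-data rule is consistent.*
- *(b) Some renewable procedure is consistent, with no limit on the growth of $|\mathcal M_b|$.*
- *(c) For every budget $w_b$ as in Theorem 4.2, some deterministic procedure within that budget is consistent.*

*If $\theta$ takes $m$ values, they are also equivalent to:*

- *(d) Some procedure with $m+1$ states is consistent.*

*(ii) Finite precision cannot be dropped from (a). Consider iid observations on $[0,1]$ whose law either has a density or has an atom. The full data decide almost surely which case holds. No renewable procedure does so, even in probability.*

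Hence, on stationary streams, a finite decision problem that cannot be solved with $m+1$ states cannot be solved with any finite amounts of memory.

### 4.5. Algorithm

**Algorithm 1: Renewable decisions with $m+1$ states.**

1. **Input:** the rule $\varphi$, the maps $Q_j$, and a choice of Sweep A or B. These determine the schedule of slots.
2. **Initialize:** $M=1$.
3. **For** $b=1,2,\ldots$:
   1. From $b$, find the level $j$, the sweep label $i$, the slot's word $z$ and the position $r$ in the slot. If $b$ is unused, leave $M$ unchanged and go to substep 4.
   2. If $M=*$, or if $r=1$ and $M=i$, set $M=*$ when $Q_j(D_b)=z_r$ and $M=i$ otherwise.
   3. If $r=\ell_j$ and $M=*$, set $M=\psi_j(z)$ when the coin succeeds and $M=i$ otherwise. In Sweep B the coin always succeeds.
   4. **Output** $i$ if $M=*$ and $M$ otherwise. Discard $D_b$.

## 5. Application to Unconditional Quantile Regression

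Take each batch to be one record $D_b=(X_b,Y_b)$, so that no estimation is possible within a batch. We use the following conditions.

**C1.** The records are stationary and ergodic, $E|X|<\infty$, and no $v\ne0$ satisfies $X^\top v=0$ almost surely.

**C2.** The density $f_Y$ is continuous and positive at $q_\tau$, and (3.1) holds.

**C3.** The density $f_Y$ is $L$-Lipschitz on $\mathbb R$, with $L$ known.

**Theorem 5.1.** *Fix $\tau\in(0,1)$.*

*(i) One randomized three-state procedure almost surely reports the correct sign of a given coordinate of $\mathrm{UQPE}_\tau$ for all large $b$, under every law that satisfies C1–C2 and makes this coordinate nonzero. A deterministic three-state procedure does so for all such laws that are $\beta$-mixing. Two states do not suffice, even for iid data with one covariate and an intercept.*

*(ii) For every budget $w_b$ as in Theorem 4.2, one deterministic procedure within that budget converges almost surely to $\mathrm{UQPE}_\tau$ under every law satisfying C1–C3.*

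*(iii) No full-data estimator is consistent in probability for $\mathrm{UQPE}_\tau$ under all laws satisfying C1–C2. This holds already for one bounded covariate and an intercept, with $f_Y$ infinitely differentiable and Lipschitz with an unknown constant.*

**Remark 5.1.** Part (iii) is in the spirit of the negative result of Adams and Nobel (1998) on density estimation from ergodic data. The use of a known regularity bound in part (ii) follows Nobel, Morvai, and Kulkarni (1998). Together, the two parts show that on general ergodic streams the obstacle to consistent UQR is the density in the denominator of (3.2), and that more storage does not remove it.

## 6. Discussion

On stationary streams, discarding the data does not reduce the set of targets that can be learned at finite precision. The constructions need no smoothing or Taylor expansion, and they do not need to know the dependence structure.

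The procedures establish what is possible and are not proposed for practical use. Their levels grow extremely fast, so we report no simulations. Some loss of speed is unavoidable. For example, Wu, Wang, and Deng (2026) show that a bounded number of states retains a vanishing fraction of the Fisher information about a Gaussian mean. Methods such as that of Jiang and Yu (2024) spend their larger summaries on speed.

One case remains open. We do not know whether a deterministic procedure with a bounded number of states can reproduce every finite-precision decision rule on all stationary streams. Theorems 4.1 and 4.2 show that any one of three relaxations is enough: randomization, $\beta$-mixing, or arbitrarily slow growth of the memory.

## Appendix: Proofs

### Proof of Lemma 4.1

If $|\psi_j-\theta|>\varepsilon$, then at least half of the $k_j$ values that enter the median are farther than $\varepsilon$ from $\theta$. Stationarity and Markov's inequality give

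$$ER_j\le c\,P(|\psi_j-\theta|>\varepsilon)\le2c\,P(|\varphi_j-\theta|>\varepsilon).$$

This proves (a).

For (b), fix $r$ and put

$$\xi=\mathrm I\Big\{\sup_{k\ge r}|\varphi_k-\theta|>\varepsilon\Big\},\qquad a_k=\frac1k\sum_{u=0}^{k-1}\xi\circ T^u,$$

$$B_j=\{a_{k_j}\ge1/2,\ a_{k_{j+1}}\le1/3\}.$$

*Step 1: $\sum_jP(B_j)<\infty$.* This follows from a standard square function bound (Jones, Ostrovskii, and Rosenblatt 1996), whose short proof we include.

Let $\mu$ be the spectral measure on $[-\pi,\pi]$ of the uncentered sequence $\xi\circ T^u$. Its mass is $E\xi^2\le1$. With $\gamma_k(t)=k^{-1}\sum_{u<k}e^{\mathrm iut}$,

$$E(a_{k_j}-a_{k_{j+1}})^2=\int|\gamma_{k_j}-\gamma_{k_{j+1}}|^2\,d\mu.$$

Since $|1-\gamma_k(t)|\le k|t|$ and $|\gamma_k(t)|\le\pi/(k|t|)$,

$$|\gamma_{k_j}(t)-\gamma_{k_{j+1}}(t)|\le2\min\Big\{k_{j+1}|t|,\ 1,\ \frac{\pi}{k_j|t|}\Big\}.$$

Use the first bound when $k_{j+1}|t|\le1$ and the third when $k_j|t|\ge1$. Both give geometric series, because $k_{j+1}\ge12k_j$. At most one index remains. The sum of squares is therefore bounded uniformly in $t$. The claim follows from $P(B_j)\le36E(a_{k_j}-a_{k_{j+1}})^2$.

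*Step 2: localization.* Let $\Omega_r=\{\sup_ka_k\le1/4\}$. The maximal ergodic inequality gives $P(\Omega_r^c)\le4E\xi$. On $\Omega_r$, for every $u\le n_j$,

$$a_{k_{j+1}}\circ T^u\le a_{k_{j+1}}+\frac{u}{k_{j+1}}\le\frac14+\frac1{12}=\frac13.$$

Suppose that $j\ge r$, $W_j\circ T^u=z$ and $|\psi_j(z)-\theta|>\varepsilon$. Then $a_{k_j}\circ T^u\ge1/2$. On $\Omega_r$, the stream shifted by $u$ therefore lies in $\{W_j=z\}\cap B_j$. By stationarity, for $j\ge r$,

$$E(R_j\mathrm I_{\Omega_r})\le\sum_{u,z}\pi_j(u,z)\,P(\{W_j=z\}\cap B_j)\le c\,P(B_j).$$

Hence $\sum_jR_j<\infty$ almost surely on $\Omega_r$. Almost sure convergence of $\varphi_k$ gives $E\xi\to0$ as $r\to\infty$, so $P(\Omega_r)\to1$. ∎

### Proof of Lemma 4.2

*Sweep A.* Consider one sweep at level $j$. For $\mathbf z=(z_1,\ldots,z_H)\in\mathcal W_j^H$, let $N_{\mathbf z}$ count the matches in the group of slots assigned to $\mathbf z$. By stationarity, $N_{\mathbf z}$ has the law of

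$$\sum_{h=1}^H\mathrm I\{W_j\circ T^{(h-1)\ell_j}=z_h\}.$$

If $\mathbf z$ is drawn uniformly and independently of the data, this sum is binomial with parameters $H$ and $1/J$, whatever the data are.

Given the data, the expected number of firings in the sweep is

$$\lambda_j=p_j\sum_{\mathbf z}N_{\mathbf z}=J^{-H}\sum_{\mathbf z}\frac JH N_{\mathbf z}.$$

The triangle inequality and the binomial variance give

$$E|\lambda_j-1|\le J^{-H}\sum_{\mathbf z}E\Big|\frac JHN_{\mathbf z}-1\Big|\le\sqrt{J/H}=1/j.$$

The coins are independent given the data. The probability in the lemma is therefore at most

$$E\exp(-\lambda_j-\cdots-\lambda_{j+S-1})\le e^{-S}+S/j.$$

*Sweep B.* Order the words as their slots are ordered, and put $\nu_z=P(W_j=z)$. Split the event that the sweep has a match according to its last matching slot. Then shift each piece so that this slot begins at time 1. By stationarity,

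$$P(\text{some match})=\sum_zP(\{W_j=z\}\cap C_z),$$

where $C_z$ is the shifted event that no later slot of the sweep matches.

Each $C_z$ depends only on $(D_s)_{s>\ell_j+j}$. The union bound gives $P(C_z)\ge\sum_{z'\le z}\nu_{z'}$.

The disjoint union $\bigcup_z\{W_j=z\}\times C_z$ is a single measurable set of pairs of a past and a future. The mixing coefficient is therefore paid only once:

$$P(\text{some match})\ge\sum_z\nu_zP(C_z)-\eta(j)\ge\sum_{z'\le z}\nu_z\nu_{z'}-\eta(j)\ge\frac12-\eta(j).$$

The $S$ sweeps in the lemma are separated by at least $j$ batches, and $\eta$ is nonincreasing. The probability that none of them has a match is at most $\{1/2+\eta(j)\}^S+S\eta(j)$. ∎

### Proof of Theorem 4.1

*(i) and (ii).* Use Algorithm 1 with Sweep A for (i) and Sweep B for (ii). Whether a slot fires depends only on the data and the coins, not on the state. Call a firing *wrong* if its word satisfies $\psi_j(z)\ne\theta$.

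If a slot of level $j$ with word $z$ begins at time $u+1$, let $\pi_j(u,z)$ be the success probability of its coin. Otherwise put $\pi_j(u,z)=0$. Then $\sum_u\pi_j(u,z)=m$. With $\varepsilon=1/2$, the variable $R_j$ is the conditional expectation, given the data, of the number of wrong firings at level $j$.

Suppose that $\varphi_k\to\theta$ almost surely. By Lemma 4.1(b), there are almost surely finitely many wrong firings. By Lemma 4.2 and Fatou's lemma, the probability that the $i$-sweeps fire only finitely often is at most $2^{-S}$ for every $S$. It is therefore zero.

After the last wrong firing, a decision $i\ne\theta$ is replaced by $\theta$ at the next firing in an $i$-sweep. The decision $\theta$ is then never changed. Hence $\hat\theta_b=\theta$ for all large $b$.

Now suppose that $\varphi_k\to\theta$ in probability. The output equals $\theta$ throughout level $j+S$ if both of the following hold:

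- levels $j,\ldots,j+S$ contain no wrong firing;
- for each $i$, some $i$-sweep fires in levels $j,\ldots,j+S-1$.

By Lemmas 4.1(a) and 4.2, the upper limit of the error probability is at most $m2^{-S}$. Let $S\to\infty$.

*(iii).* Finitely many measurable sets separate the laws $P_1,\ldots,P_m$. Their empirical frequencies give the required finite-precision rule.

Suppose that a procedure with $m$ states is almost surely consistent. For large $b$, every answer is output with positive probability under some law, so $G_b$ is a bijection. Relabel the states so that it is the identity.

Let $\alpha_b$ be the probability under $P_1$ of leaving state 1 at step $b$. The states form a Markov chain. Under $P_1$, it stays at 1 from some fixed time onward with positive probability. Hence $\sum_b\alpha_b<\infty$.

Under $P_2$, the corresponding probability is at most $C\alpha_b$, where $C$ bounds the likelihood ratio. Choose a large $b_0$ with $C\sum_{b>b_0}\alpha_b<1$ and $P_1(M_{b_0}=1)>0$. Equivalence of the laws gives $P_2(M_{b_0}=1)>0$. Thus, under $P_2$, the chain stays at 1 forever with positive probability. This is a contradiction. ∎

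### Proof of Theorem 4.2

Let $V_j$ be the finite range of $\psi_j$, and put $V_0=\{0\}$ and $n_0=0$.

*(i).* Choose $u_j>n_{j-1}$ with $w_{u_j}\ge|V_{j-1}|\,|\mathcal W_j|$. Until time $u_j$, store only the current estimate, which lies in $V_{j-1}$. Then record $W_j\circ T^{u_j}$ as well. At time $n_j=u_j+\ell_j$, replace the estimate by $\psi_j\circ T^{u_j}$ and erase the word. Since $|V_j|\le|\mathcal W_j|$, the budget is respected at all times.

Apply Lemma 4.1 with $\pi_j(u,z)=\mathrm I\{u=u_j\}$. Then $R_j$ is the indicator that the $j$th estimate is farther than $\varepsilon$ from $\theta$. Parts (a) and (b) give the two modes of convergence.

*(ii).* Level $j$ has waiting states $(j,v)$ with $v\in V_{j-1}$. It also has recording states, which hold a partial word in addition. The output in these states is $v$. At each waiting step, recording starts with a fixed probability $\rho_j>0$. After recording a full word $z$, the procedure enters $(j+1,\psi_j(z))$.

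Number the states level by level, with waiting states first. Let $s_j$ be the number of states up to and including the waiting states of level $j+1$.

Choose $\rho_j$ so small that, with probability at least $1-2^{-j}$, recording does not start before $w_b\ge s_j$. Let recording start at time $u_j+1$. The times $u_j$ are independent of the data. Choose $n_j\ge k_j$ with $P(u_j>n_j)\le2^{-j}$.

By the Borel–Cantelli lemma, almost surely $M_b\le w_b$ for all large $b$ and $u_j\le n_j$ for all large $j$.

Apply Lemma 4.1(b) with $\pi_j(u,z)=P(u_j=u)$. Given the data, $R_j$ is the probability that $u_j\le n_j$ and that the $j$th estimate has error above $\varepsilon$. Almost sure convergence follows from the Borel–Cantelli lemma, applied conditionally on the data.

For convergence in probability, condition on all the $u_j$. If $j\ge1$ levels are complete at time $b$, the conditional error probability is $P(|\psi_j-\theta|>\varepsilon)$, which tends to zero as $j\to\infty$. The number of completed levels tends to infinity almost surely. Dominated convergence finishes the proof. ∎

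### Proof of Theorem 4.3

*(i).* Theorem 4.2 shows that (a) implies (c). If $\theta$ takes $m$ values, round $\varphi_k$ to the nearest of them and apply Theorem 4.1 to obtain (d). Each of (c) and (d) implies (b).

Assume (b). Given the data, the states form a Markov chain with transition matrices $K_b(D_b)$. Fix $k$. For each $b\le k$, round $K_b(x)$ measurably to a finite set of stochastic matrices, with total variation error at most $k^{-2}$ in each row. Let $Q_k(x)$ be the list of these $k$ rounded matrices.

From $Q_k(D_1),\ldots,Q_k(D_k)$ we can compute a law within $1/k$ in total variation of the conditional law of $\hat\theta_k$. Let $\varphi_k$ be its coordinatewise lower median. This rule is finite-precision. Moreover, $|\varphi_k-\theta|\le\varepsilon$ whenever

$$P(|\hat\theta_k-\theta|\le\varepsilon\mid D_1,D_2,\ldots)>\frac12+\frac1k.$$

If $\hat\theta_k\to\theta$ almost surely, the left side tends to one almost surely, by Fubini's theorem and dominated convergence. If $\hat\theta_k\to\theta$ in probability, the left side tends to one in mean. This proves (a).

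*(ii).* Almost surely, a tie eventually occurs if the law has an atom, and never occurs if it has a density. This gives the full-data rule.

Suppose that a renewable procedure is consistent in probability. By part (i), so is some finite-precision rule $\varphi$ with the two possible answers.

Choose $x\in[0,1]$ such that, for every $k$, the cell of $Q_k$ containing $x$ has positive Lebesgue measure. Almost every $x$ has this property. Let $\mu_k$ be uniform on that cell, and let $\mu_0$ be uniform on $[0,1]$.

Put $P_0=\mu_0$ and $s_0=1$. For $j\ge1$, define

$$\varepsilon_j=\frac{2^{-j}}{10s_{j-1}},\qquad P_j'=P_{j-1}+\varepsilon_j(\delta_x-\mu_0).$$

This is a probability law with an atom. Choose $s_j>s_{j-1}$ such that $\varphi_{s_j}$ reports an atom with probability at least $0.9$ under $P_j'$. Then put

$$P_j=P_{j-1}+\varepsilon_j(\mu_{s_j}-\mu_0).$$

The variable $\varphi_{s_j}$ has the same law under $P_j$ and $P_j'$.

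The total variation limit $P_\infty$ of the $P_j$ has a density. Samples of size $s_j$ from $P_\infty$ and $P_j$ differ in total variation by at most $s_j\sum_{i>j}\varepsilon_i\le0.1$. Under $P_\infty$, every $\varphi_{s_j}$ therefore reports an atom with probability at least $0.8$. This contradicts consistency. ∎

### Proof of Theorem 5.1

*A finite-precision estimator.* At sample size $k$, round every coordinate toward zero onto the grid $k^{-1}\mathbb Z\cap[-k,k]$. Write $(\tilde X_i,\tilde Y_i)$ for the rounded records.

By the ergodic theorem, the empirical distribution function $\hat F$ of the $\tilde Y_i$ converges almost surely to $F_Y$. The convergence is uniform because $F_Y$ is continuous. By C2, the $\tau$th quantile $\hat q$ of $\hat F$ converges to $q_\tau$.

Since $E|X|<\infty$, we also have, almost surely,

$$\frac1k\sum_{i\le k}|\tilde X_i-X_i|\to0,\qquad \frac1k\sum_{i\le k}|X_i|\,\big|\mathrm I(\tilde Y_i>\hat q)-\mathrm I(Y_i>q_\tau)\big|\to0.$$

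Indeed, the first upper limit is at most $E\{|X|\mathrm I(|X|>C)\}$ for every $C$. The second is at most $E\{|X|\mathrm I(|Y-q_\tau|\le\varepsilon)\}$ for every $\varepsilon>0$.

Let $\hat\beta$ minimize

$$\frac1k\sum_{i\le k}\Big\{\log(1+e^{\tilde X_i^\top\beta})-\mathrm I(\tilde Y_i>\hat q)\tilde X_i^\top\beta\Big\}+\frac{\beta^\top\beta}{k}.$$

Almost surely, these convex functions converge at all rational points, and hence locally uniformly, to the population logistic loss. That loss is strictly convex by C1 and is minimized at $\beta_\tau$ by (3.1). Thus $\hat\beta\to\beta_\tau$ almost surely. Since $\Lambda'$ is Lipschitz,

$$\frac1k\sum_{i\le k}\Lambda'(\tilde X_i^\top\hat\beta)\to E\Lambda'(X^\top\beta_\tau).$$

*(i).* By (3.2), each coordinate of $\mathrm{UQPE}_\tau$ has the sign of the same coordinate of $\beta_\tau$. Apply Theorem 4.1 to the rule that reports whether this coordinate of $\hat\beta$ is positive.

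For the lower bound, let $X=(V,1)^\top$ with $V$ uniform on $[-1,1]$. Let $Y=\pm V+\epsilon$, with an independent standard logistic error $\epsilon$. These two laws satisfy C1–C2 and have opposite signs. Their likelihood ratios are at most $e^2$, so Theorem 4.1(iii) applies.

*(ii).* Choose an $L$-Lipschitz density $\hat f$ whose distribution function $\tilde F$ minimizes $\|\tilde F-\hat F\|_\infty$ to within $1/k$. Only finitely many rounded samples exist, so the choice is measurable.

By C3, $\Delta=\|\tilde F-F_Y\|_\infty\to0$ almost surely. Comparing difference quotients gives $\|\hat f-f_Y\|_\infty\le2\Delta/h+Lh$ for every $h>0$. Hence $\hat f(\hat q)\to f_Y(q_\tau)$.

Insert these estimates into (3.2), using $\max\{\hat f(\hat q),1/k\}$ as the denominator, and apply Theorem 4.2(i).

*(iii).* Take $X=(V,1)^\top$ as above and $Y=V+c+\epsilon$, with $c$ chosen so that $q_\tau=0$. Let $f_0(y\mid v)$ and $f_0(y)$ be the conditional and marginal densities of $Y$. Fix $a\in(0,1/20]$ such that $f_0(y\mid v)\ge2a$ for $|y|,|v|\le1$.

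Call $g$ a *bump* if it is infinitely differentiable, is supported in $[-1,1]$, satisfies $|g|\le a$, and integrates to zero on each half-line. Replacing $f_0(y\mid v)$ by $f_0(y\mid v)+g(y)$ preserves $q_\tau$ and (3.1). The effect of $V$ becomes

$$\frac{E\Lambda'(V+c)}{f_0(0)+g(0)}.$$

Write $\theta_0$ for this value when $g(0)=0$, and $\theta_1$ when $g(0)=a$.

Suppose that a consistent estimator exists. Starting from $h_1=1$ and $s_0=1$, we construct radii $h_j$, sample sizes $s_j$, and bumps $g_j$ supported in $h_{j+1}\le|y|\le h_j$. We also construct independent stationary symmetric Markov chains $\sigma_j(t)\in\{-1,1\}$.

At stage $j$, choose a bump $\tilde g_j$ supported in $[-h_j/2,h_j/2]$ with $\tilde g_j(0)=a$. Define a law $P_j'$ as follows. Given the chains, the records are independent, $V_t$ is uniform, and $Y_t$ has conditional density

$$f_0(y\mid V_t)+\sum_{i<j}\sigma_i(t)g_i(y)+\tilde g_j(y).$$

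The signs average out in the law of one record, so the effect under $P_j'$ is $\theta_1$. Now make the following choices in order.

1. Choose $s_j>s_{j-1}$ such that, under $P_j'$, the estimate from $s_j$ records is closer to $\theta_1$ than to $\theta_0$ with probability at least $0.9$.
2. Choose a bump $g_j$ supported in $[-h_j,h_j]$ and vanishing near zero, with $s_j\|g_j-\tilde g_j\|_1\le0.1$. To obtain it, cut $\tilde g_j$ off smoothly in a small neighborhood of zero. Then restore the two integrals by small corrections in $h_j/2<|y|<h_j$.
3. Let $\sigma_j$ change sign with probability $0.1/s_j$ at each step.
4. Choose $h_{j+1}\le\min(h_j/2,1/s_j)$ such that $g_j$ vanishes on $[-h_{j+1},h_{j+1}]$.

Define $P$ in the same way as $P_j'$, but with conditional density $f_0(y\mid V_t)+\sum_{i\ge1}\sigma_i(t)g_i(y)$. At most one bump is nonzero at each $y$, so this is a density. Under $P$, one record has the unperturbed law, and the effect is $\theta_0$.

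Each of $P$ and $P_j'$ is a factor of a countable product of independent irreducible aperiodic finite Markov chains and an iid sequence. Such a product is mixing in the ergodic-theoretic sense. All these laws therefore satisfy C1–C2, with $f_Y$ infinitely differentiable and Lipschitz.

Under $P$, the event $\sigma_j(1)=\cdots=\sigma_j(s_j)=1$ has probability at least $0.45$. Given this event, the law of the first $s_j$ records differs in total variation from their law under $P_j'$ by at most

$$\frac{s_j}{2}\big(\|g_j-\tilde g_j\|_1+2ah_{j+1}\big)\le0.1.$$

For every $j$, the estimate from $s_j$ records is thus closer to $\theta_1$ than to $\theta_0$ with $P$-probability at least $0.36$. This contradicts consistency under $P$. ∎
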